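# Convergence of allocation rules in dynamic coalitional games by comparison with the nominal trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Bauso, Reddy and Başar on dynamic games with transferable utilities. The theorem states that, under a saturated allocation rule, the augmented excess tends to zero and the average allocation tends to a prescribed point in the core of the average game, both with probability one. We make three contributions. First, we prove the theorem from one monotonicity inequality and one expectation, with no martingale or stochastic stability theorem. Second, we apply the same inequality to the rule that observes only signs, and obtain convergence in finite time. Third, we show that the independence assumption of the model is very restrictive, and that the average allocations converge without it.

## I. Introduction

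A coalitional game with transferable utilities (TU) assigns a value to each group of players. Its core consists of the divisions of the total value that give every group at least its own value. When the values fluctuate, a planner may be unable to stay in the core at each instant, but may hope to reach it on average.

Bauso, Reddy and Başar [1], following the conference papers [2], [3], treat this as a flow control problem. Their main result, [1, Theorem 4.1], is the almost sure convergence of a saturated feedback rule. Rules of this type come from the work of Bauso, Blanchini and Pesenti on inventories with average flow constraints [4], [5]. The later paper [6] studies a different model, with Brownian noise, through linear matrix inequalities.

The only proof of the theorem known to us is the Lyapunov argument of [1]. It computes $\mathbb E[\dot V]<0$ for a quadratic function $V$ of the state, infers that $V$ is a supermartingale, applies martingale convergence, and takes the limit to be zero. Two of these steps need more justification. A decreasing mean does not make a process a supermartingale, and martingale convergence does not identify the limit. The argument can be completed with a lemma of Barbalat type (see [7] and Remark 5.1).

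We avoid these steps by measuring the distance of the state from the *nominal trajectory*, the one it would follow without fluctuations. That distance starts at zero, and its mean square cannot become positive. The two trajectories therefore coincide, and the nominal one is explicit.

The ingredients are classical. The inequality is the usual uniqueness estimate for monotone differential equations [8]. Comparing noisy and noise-free trajectories is familiar from stochastic contraction analysis [9], [10]. Our observation is that the hypotheses of [1] make this comparison exact. To remove the independence assumption we use a separate device, the last-zero argument of queueing theory (see [11], [12]).

Sections II and III recall the model and its flow formulation. Section IV states the results and Section V proves them. Section VI gives an example and Section VII concludes.

**Notation.** Vectors are columns and are compared coordinatewise. The Euclidean norm is $\|\cdot\|$. For a function $g$ of time, $\tilde g(t)=\int_0^t g(\tau)\,d\tau$ and $\bar g(t)=\tilde g(t)/t$. We write w.p.1 for "with probability one". Solutions of differential equations have locally absolutely continuous paths and satisfy the equation for almost every $t$.

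## II. Model and problem formulation

There are $n$ players and $m=2^n-1$ nonempty coalitions, with the grand coalition listed last. The coalitions' values form a jointly measurable process $v(t)\in\mathbb R^m$, $t\ge0$.

**Assumption 1 (bounded mean ergodic values).** The variables $v(t)$ take values in a bounded set and have a common law with mean $v_{nom}$. Moreover, $\bar v(t)\to v_{nom}$ w.p.1.

Let $B_{\mathcal H}$ be the $m\times n$ matrix whose rows are the indicator vectors of the coalitions. The core of the average game is the set of $a\in\mathbb R^n$ with $B_{\mathcal H}a\ge v_{nom}$ and equality in the last row. The planner chooses allocations $a(t)$ in a box $\mathcal A$, and the coalitions' excesses evolve by
$$\dot\epsilon=B_{\mathcal H}a-v .$$

**Assumption 2 (nominal allocation).** The planner knows $v_{nom}$ and has selected a point $a_{nom}\in\mathcal A$ in its core.

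The problem is to obtain $\bar a(t)\to a_{nom}$ by feedback, while steering the excesses to the nonnegative orthant.

## III. Flow dynamics

The constructions in this section are those of [1]. Give each proper coalition a surplus variable and put
$$u=\begin{bmatrix}a\\ s\end{bmatrix}\in U:=\mathcal A\times\mathbb R_+^{m-1},\qquad
B=\left[\,B_{\mathcal H}\ \middle|\ \begin{matrix}-I_{m-1}\\0\end{matrix}\,\right].$$
By Assumption 2 there is a unique $s_{nom}\ge0$ such that $u_{nom}=[a_{nom}^T\ s_{nom}^T]^T$ satisfies $Bu_{nom}=v_{nom}$. Write $\Delta u=u-u_{nom}$ and $\Delta v=v-v_{nom}$. The state $x$ is defined by
$$\dot x=B\Delta u-\Delta v,\qquad x(0)=\epsilon(0),\tag{1}$$
so that
$$\epsilon(t)=x(t)+\begin{bmatrix}\tilde s(t)\\0\end{bmatrix}.\tag{2}$$

The matrix $B$ has full row rank. Choose a right inverse $B^\dagger$, and choose $C$ and $F$ so that the square matrices $\begin{bmatrix}B\\C\end{bmatrix}$ and $[B^\dagger\ F]$ are inverse to each other. Introduce $y$ with $\dot y=C\Delta u$, and the augmented state $z=B^\dagger x+Fy$. Then $x=Bz$, $y=Cz$, and
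$$\dot z=\Delta u-B^\dagger\Delta v.\tag{3}$$
The initial states are arbitrary given vectors. Random initial states, which are not discussed in [1], are covered in Remark 5.1.

The last hypothesis of [1] is the following.

**Assumption 3 (independence).** For each $t$, $\Delta v(t)$ is independent of $x(t)$. In the full information case it is also independent of $y(t)$.

## IV. Main results

### A. Full information case

Fix thresholds $\Delta u^{min}\le0\le\Delta u^{max}$ such that $u_{nom}+\Delta u\in U$ whenever $\Delta u$ lies between them. The upper thresholds of the surpluses may be infinite. The saturated rule is
$$\Delta u=f(z),\qquad f_i(z)=\max\{\Delta u_i^{min},\,\min\{-z_i,\,\Delta u_i^{max}\}\}.\tag{4}$$
The rule must be able to move each coordinate toward zero:
$$\Delta u^{min}_i<0\ \text{ if } z_i(0)>0,\qquad \Delta u^{max}_i>0\ \text{ if } z_i(0)<0.\tag{5}$$
This holds if $z(0)=0$. It also holds if the thresholds are nonzero, which [1] uses implicitly in the strict inequality $z^Tf(z)<0$ for $z\neq0$. The proof will show that (5) is necessary for $z(t)\to0$.

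**Theorem 4.1** ([1, Theorem 4.1]). *Under Assumptions 1–3, the rule (4)–(5) gives $z(t)\to0$ and $\bar u(t)\to u_{nom}$ w.p.1.*

**Corollary 4.1.** *Let $\alpha=[s_{nom}^T\ 0]^T$. Under the same hypotheses, w.p.1,*
$$x(t)\to0,\qquad \bar a(t)\to a_{nom},\qquad \epsilon(t)/t\to\alpha,\qquad \operatorname{dist}(\epsilon(t),\mathbb R_+^m)\to0 .$$

**Proof.** The first two limits follow from $x=Bz$ and $\bar u\to u_{nom}$. The other two follow from (2), since $\bar s\to s_{nom}$ and $\tilde s\ge0$. ∎

### B. Partial information case

A planner who sees only the signs of $x$ uses
$$\Delta u=-\delta B^\dagger\sigma,\qquad \sigma_j=\operatorname{sgn}(x_j),\tag{6}$$
where $\delta>0$ is assumed to keep $u$ in $U$. When $x_j=0$ we allow any $\sigma_j\in[-1,1]$. This covers both Filippov solutions and the convention $\operatorname{sgn}(0)=0$.

**Theorem 4.2.** *Under Assumptions 1–3 and the rule (6), w.p.1 we have $x(t)=0$ for all $t\ge\|x(0)\|_\infty/\delta$, and $\bar u(t)\to u_{nom}$.*

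This contains [1, Theorem 4.2], which asserts $x(t)\to0$, and its restatement as attainability of the origin. The four limits of Corollary 4.1 follow as before.

### C. Pathwise convergence and approachability

Assumption 3 is much stronger than it looks (Remark 5.2), so it is useful to know what survives without it. The next result also covers the discrete-time sign rule of [1],
$$x_{k+1}=x_k+B\Delta u_k-\Delta v_k,\qquad \Delta u_k=-\delta B^\dagger\operatorname{sgn}(x_k-x_0),\tag{7}$$
for which bars denote averages over the first $k$ steps.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold. Under each of the rules (4), (6) and (7), $\bar u\to u_{nom}$ along every path on which $\bar v\to v_{nom}$. Under (7), also $(x_k-x_0)/k\to0$ along these paths.*

The discrete-time case contains the approachability result [1, Theorem 4.3].

## V. Derivation of the main results

### A. Proof of Theorem 4.1

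The map $f$ is Lipschitz, so $\dot\zeta=f(\zeta)$, $\zeta(0)=z(0)$ defines a deterministic trajectory. A coordinate of $\zeta$ that starts at zero stays there. For any other coordinate, $r=|\zeta_i|$ obeys $\dot r=-\min\{r,c_i\}$, where $c_i>0$ is the absolute value of the relevant threshold in (5). Thus $r$ falls linearly while $r>c_i$ and exponentially afterwards, and $\zeta(t)\to0$.

Put $e=z-\zeta$ and $w=B^\dagger\Delta v$. Then $e(0)=0$ and $\dot e=f(z)-f(\zeta)-w$. Each $f_i$ is a nonincreasing function of the $i$th coordinate alone, so $e^T(f(z)-f(\zeta))\le0$. Hence
$$\tfrac12\|e(t)\|^2\le-\int_0^t e(\tau)^Tw(\tau)\,d\tau.\tag{8}$$
Let $M>0$ be a constant bounding $\|w\|$. Maximizing (8) over $[0,T]$ gives $\|e\|\le2MT$ on that interval, so we may take expectations under the integral. In
$$e^Tw=(B^\dagger x)^Tw+(Fy)^Tw-\zeta^Tw,$$
each term pairs the centered vector $w(\tau)$ with a bounded vector independent of it, and so has mean zero. Therefore $\mathbb E\|e(t)\|^2=0$ for every $t$. Using rational $t$ and continuity, we obtain
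$$z(t)=\zeta(t)\quad\text{for all }t\ge0,\quad\text{w.p.1}.\tag{9}$$

So $z(t)\to0$ w.p.1, and integrating (3) gives
$$\bar u(t)-u_{nom}=\frac{z(t)-z(0)}{t}+B^\dagger\big(\bar v(t)-v_{nom}\big),\tag{10}$$
which tends to zero w.p.1. ∎

The derivation of (9) does not use (5). If (5) fails at $i$, then $\zeta_i$ is a nonzero constant, so $z(t)\not\to0$. This proves the necessity claimed in Section IV-A.

### B. Proof of Theorem 4.2

Now $\dot x=-\delta\sigma-\Delta v$. The nominal trajectory is
$$\zeta_j(t)=\operatorname{sgn}(x_j(0))\max\{|x_j(0)|-\delta t,\,0\},$$
and it satisfies $\dot\zeta=-\delta\operatorname{sgn}(\zeta)$ almost everywhere. Since $(x_j-\zeta_j)(\sigma_j-\operatorname{sgn}\zeta_j)\ge0$, inequality (8) holds with $e=x-\zeta$ and $w=\Delta v$. Its right side again has mean zero, so $x\equiv\zeta$ w.p.1. This proves the first claim.

By (6), $\Delta u=B^\dagger B\Delta u=B^\dagger(\dot x+\Delta v)$. Therefore
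$$\bar u(t)-u_{nom}=B^\dagger\Big(\frac{x(t)-x(0)}{t}+\bar v(t)-v_{nom}\Big),\tag{11}$$
which tends to zero w.p.1. ∎

### C. Proof of Theorem 4.3

Fix a path on which $\bar v\to v_{nom}$. Identities (10) and (11) do not use independence, so it suffices to show that the state is $o(t)$.

Let $q$ be a coordinate of $z$ under (4), or of $x$ under (6). Then $\dot q=p-\dot W$, where the feedback term satisfies $pq\le0$, and the integrated fluctuation $W$ is continuous with $W(t)=o(t)$.

Suppose $q(t)>0$. Let $\tau$ be the last zero of $q$ in $[0,t]$, or $\tau=0$ if there is none. On $(\tau,t]$ we have $p\le0$, so $q(t)\le q(\tau)-W(t)+W(\tau)$. The case $q(t)<0$ is symmetric. Thus
$$|q(t)|\le|q(0)|+2\max_{[0,t]}|W|=o(t).$$

Under (7), let $q_k$ be a coordinate of $x_k-x_0$, and let $W_k$ be the same coordinate of $\sum_{l<k}\Delta v_l$. If $q_k>0$, take the last $l<k$ with $q_l\le0$. The feedback adds at most $\delta$ at step $l$ and is negative at steps $l+1,\dots,k-1$. Together with the symmetric case, this gives
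$$|q_k|\le\delta+2\max_{l\le k}|W_l|=o(k).$$
Summing (7) gives (11) with $k$ in place of $t$, and the result follows. ∎

### D. Remarks on the hypotheses

**Remark 5.1 (random initial states).** The limits in Theorems 4.1 and 4.2 persist for square-integrable random initial states, with nonzero thresholds in (4). For this extension we return to the Lyapunov function of [1] and add Barbalat's argument.

Since $z_if_i(z)\le0$, each $|z_i|$ increases at rate at most $M$. Integrating the derivative of $\frac12\|z\|^2$ and using $\mathbb E[z^Tw]=0$ gives
$$\mathbb E\int_0^\infty\sum_i|z_if_i(z)|\,dt\le\tfrac12\mathbb E\|z(0)\|^2,$$
so the integral is finite w.p.1. Fix $\eta>0$. If $|z_i(t)|\ge2\eta$ with $t\ge\eta/M$, then $|z_i|\ge\eta$ on $[t-\eta/M,t]$. This interval contributes at least a fixed positive amount to the integral, which cannot happen for arbitrarily large $t$. Hence $z(t)\to0$, and (10) applies. For (6), use $x$, the integrand $\delta\|x\|_1$ and (11).

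**Remark 5.2 (strength of Assumption 3).** Differentiating (9) gives $w=0$, and hence $\Delta v=Bw=0$, for almost every $t$, w.p.1. So with a given initial state, the hypotheses of the full information theorem force the common law of $v(t)$ to be the point mass at $v_{nom}$. This limitation belongs to the statement in [1], whatever proof is used. Values that do fluctuate are covered by Theorem 4.3.

The sign rule behaves differently. If $x(0)=0$ and $\|\Delta v\|_\infty\le\delta$, then $x\equiv0$ is a solution with $\sigma=-\Delta v/\delta$, and Assumption 3 holds for it.

## VI. Illustration

Take the three-player nominal data of [1],
$$v_{nom}=[1\ \ 2\ \ 3\ \ 4\ \ 5\ \ 6\ \ 10]^T,\qquad a_{nom}=[2.5\ \ 3\ \ 4.5]^T,$$
with thresholds $-1$ and $5.5$, and let $z(0)=0$. Let $\Delta v(t)=b\cos(t+\theta)$, where $\theta$ is uniform on $[0,2\pi]$ and $0<\|B^\dagger b\|_\infty\le1$. Assumption 1 holds. Under (4) the solution is
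$$z(t)=-B^\dagger b\int_0^te^{\tau-t}\cos(\tau+\theta)\,d\tau
=-\frac{B^\dagger b}{\sqrt2}\Big[\cos\big(t+\theta-\tfrac\pi4\big)-e^{-t}\cos\big(\theta-\tfrac\pi4\big)\Big].$$
Indeed, the first expression gives $\|z\|_\infty\le1$, so the rule never saturates.

The state oscillates forever, so Assumption 3 cannot be dropped from the first conclusion of Theorem 4.1. On the other hand, $\bar u(t)-u_{nom}=-\bar z(t)=O(1/t)$, in agreement with Theorem 4.3.

## VII. Conclusions

Under the hypotheses of [1], the closed-loop state equals its nominal trajectory. This follows from the single inequality (8) and gives the convergence theorems for both information structures. Without independence the state need not converge. Both rules nevertheless bring the average allocation to the selected point of the core whenever the average values converge to $v_{nom}$.
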